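# An algorithm for the simple bilevel programming (SBP) problem without compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function over the minimizers of another convex function. Dempe, Dutta, Pandit and Rao gave an algorithm whose cluster points solve this problem, and showed that cluster points exist if the solution set is bounded. We remove the boundedness assumption and put no other condition in its place. Our algorithm works in any Hilbert space and needs only values and subgradients of the objectives. All its weak cluster points are solutions, and a subsequence converges in norm to the least-norm solution whenever a solution exists. Under a Hölderian error bound with unknown exponent, the whole sequence converges. We also obtain nearly optimal rates that adapt to the smoothness of each level. Finally, we show that no deterministic first-order method approaches the solution set along its whole sequence on every solvable problem.

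## 1 Introduction

The subject of this paper is the simple bilevel programming (SBP) problem

$$\min f(x)\quad\text{subject to}\quad x\in S_0:=\operatorname{argmin}\{g(y):y\in C\}. \tag{1.1}$$

Our standing assumptions are these.

- $C$ is a nonempty closed convex subset of a real Hilbert space $H$. After a translation, the starting point is $0\in C$.
- $f,g:H\to\mathbb R$ are convex and Lipschitz on bounded sets. In $\mathbb R^n$ the second property is automatic.
- An oracle call at $x$ returns $f(x)$, $g(x)$ and subgradients $f'(x)$, $g'(x)$.

Let $S$ be the solution set of (1.1) and let $d=\operatorname{dist}(0,S)$, with $d=\infty$ if $S=\emptyset$. If $S\ne\emptyset$, we write $x^*$ for its element of least norm, and put $f^*=f(x^*)$, $g^*=g(x^*)$. A weak cluster point means the limit of a weakly convergent subsequence.

Dempe, Dutta, Pandit and Rao [7] treat the case where $H=\mathbb R^n$ and $g$ is continuously differentiable. Their algorithm (SBP-LFS) alternates a projected gradient step on $g$ with a minimization of $f$ over a sublevel set of $g$. They prove that every cluster point lies in $S$ when the errors in these minimizations vanish [7, Theorem 4.1]. To obtain a cluster point they assume that $C$ is compact, or at least that $S$ is bounded [7, Theorem 4.2].

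Boundedness assumptions also underlie the results of Cabot [5], Solodov [17], Helou and Simões [11], and Latafat et al. [13]. The usual alternative is a growth condition on $g$. Merchav, Sabach and Teboulle [14] prove convergence under an error bound. Boţ et al. [4] prove weak convergence in Hilbert space under Hölderian growth or the Attouch–Czarnecki condition, with a regularization schedule compatible with that condition. Giang-Tran et al. [9] examine the underlying difficulty: an algorithm may satisfy the usual bounds on both objectives while $f$ stays below $f^*$. They relate this to a duality gap and give conditions that exclude it.

Concerning rates, Wang, Shi and Jiang [18] and Zhang et al. [19] use bisection to come within a logarithmic factor of the single-level complexity. In [19] the set $C$ is compact, and the objectives are either both Lipschitz or both have Lipschitz gradients. Deng, Lan and Lin [8] give parameter-free methods for function-constrained problems on a bounded set, with a common Hölder exponent.

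Our main result, Theorem 4.1, gives an algorithm for which every weak cluster point lies in $S$ and

$$\liminf_{k\to\infty}\|x_k\|=\operatorname{dist}(0,S)$$

on every problem (1.1). Thus cluster points exist exactly when the problem is solvable, and $x^*$ is then a cluster point in norm. We are not aware of an earlier algorithm with this guarantee, even for smooth problems in $\mathbb R^n$. We also dispense with the differentiability of $g$ and the minimization over its sublevel sets, and we supply rates.

The following variant of Duffin's duality gap example shows that the algorithm of [7] does need an additional assumption.

**Example 1.1.** In $\mathbb R^2$ let
$$C=[0,\infty)\times[0,1],\qquad f(s,t)=-t,\qquad g(s,t)=\sqrt{(s+1)^2+t^2}-(s+1).$$
Then $S=S_0=[0,\infty)\times\{0\}$ and $f^*=g^*=0$. Since $g(s,1)\to0$ as $s\to\infty$, the minimum of $f$ over $\{x\in C:g(x)\le\beta\}$ is $-1$ for every $\beta>0$. Each new iterate of (SBP-LFS) is an $\epsilon$-minimizer of such a problem, so its distance from $S$ is at least $1-\epsilon$. Our iterates converge to $(0,0)$, by Theorem 4.1(iv). $\square$

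Section 2 presents the scheme that removes compactness. Section 3 develops a first-order method for its subproblems. Section 4 combines the two and proves the main theorem. Section 5 constructs examples showing which conclusions cannot be strengthened.

## 2 General scheme for SBP on an unbounded set

For $r>0$ put
$$C_r=\{x\in C:\|x\|\le r\},\qquad \alpha(r)=\min_{C_r}g,\qquad v(r)=\min\{f(x):x\in C_r,\ g(x)=\alpha(r)\}.$$
The minima exist by weak compactness. Directly from the definitions,

$$\alpha(r)\le g(z)\ \ (z\in C_r),\qquad v(r)\le f(z)\ \ (z\in S_0\cap C_r),\qquad (\alpha(r),v(r))=(g^*,f^*)\ \ (r\ge d). \tag{2.1}$$

Restriction to a ball is a classical regularization, known as Ivanov's method of quasi-solutions. The difficulty is to choose the radius. A fixed ball may miss $S$. A growing ball may admit distant, almost feasible points with $f<f^*$, as in Example 1.1.

We therefore compare the radii $r$ and $r+1$, and return to $r$ whenever the larger ball appears to bring no gain. The error in this comparison vanishes at an unknown speed. For that reason each radius has its own tolerance, which is tightened only when that radius is used. The rule is analogous to following the leftmost outcome visited infinitely often in the priority arguments of computability theory [16].

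Fix distinct numbers $\rho_1,\rho_2,\dots$ that are dense in $(0,\infty)$ and satisfy $0<\rho_j\le j$. A suitable enumeration of the positive rationals will do. Suppose that at iteration $k$ we have an integer $j_k\ge1$ and, for every $r\in\{\rho_j,\rho_j+1:j\le j_k\}$, a point $y_k(r)\in C_r$ such that

$$g(y_k(r))\le\alpha(r)+\varepsilon_k,\qquad f(y_k(r))\le v(r)+\varepsilon_k,\qquad\text{where } j_k\to\infty,\ \varepsilon_k\to0. \tag{2.2}$$

**Selection rule.** Each index $j$ has a counter $n_j$, initially equal to $j$. At iteration $k$:

1. Call an index $j\le j_k$ *accepted* if
$$h(y_k(\rho_j))\le h(y_k(\rho_j+1))+1/n_j\quad\text{for both } h=f \text{ and } h=g. \tag{2.3}$$
2. Select the accepted index with the smallest radius. If none is accepted, select the index $j\le j_k$ with the largest radius.
3. Let $r_k$ be the selected radius, increase its counter by one, and put
$$x_k=y_k(r_k),\qquad \hat x_k=y_k(r_k+1).$$

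The points $x_k$ are the iterates. The companion points $\hat x_k$ will carry the rates.

**Theorem 2.1.** *Assume (2.2). Then every weak cluster point of $\{x_k\}$ or $\{\hat x_k\}$ belongs to $S$, and*
$$\liminf_k\|x_k\|=\liminf_k r_k=d .$$
*If $S\neq\emptyset$, then $g(x_k)\to g^*$ and $\limsup_k f(x_k)=f^*$, and every subsequence with $\|x_k\|\to d$ converges in norm to $x^*$.*

*Proof.* Let $\tau_k$ be the tolerance $1/n_j$ of the index selected at iteration $k$, before its counter is increased. For a given $n$, only the indices $j\le n$ ever have a counter at most $n$. Each of them is selected at most $n$ times before its counter exceeds $n$. Hence $\tau_k\to0$.

*Step 1.* Let $K$ be an infinite set of iterations along which $r_k\to\bar r\in[0,\infty]$. We claim that

$$\begin{aligned}\limsup_{k\in K}g(x_k)&\le g(z)&&\text{for } z\in C,\ \|z\|<\bar r+1,\\ \limsup_{k\in K}f(x_k)&\le f(z)&&\text{for } z\in S_0,\ \|z\|<\bar r+1.\end{aligned} \tag{2.4}$$

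If $\bar r=\infty$, then $z\in C_{r_k}$ for large $k\in K$, and the claim follows from (2.1) and (2.2). In this case it holds for $\hat x_k$ too.

Suppose that $\bar r<\infty$. Since $\max_{j\le j_k}\rho_j\to\infty$, the selected index is an accepted one for large $k\in K$. Also $z\in C_{r_k+1}$ for large $k\in K$. With $h=g$ or $h=f$ respectively, (2.1)–(2.3) give
$$h(x_k)\le h(\hat x_k)+\tau_k\le h(z)+\varepsilon_k+\tau_k,$$
which proves the claim.

*Step 2.* Let $x_k\rightharpoonup\bar x$ along a subsequence. Passing to a further subsequence, assume that $r_k\to\bar r\in[0,\infty]$. Then $\bar x\in C$ and $\|\bar x\|\le\bar r$, so $\{z:\|z\|<\bar r+1\}$ is a neighbourhood of $\bar x$.

By (2.4) and weak lower semicontinuity, $\bar x$ is a local minimizer of $g$ on $C$. Convexity gives $\bar x\in S_0$. In the same way $\bar x$ is a local minimizer of $f$ on the convex set $S_0$, so $\bar x\in S$. Since bounded sequences have weak cluster points, it follows that
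$$d\le\liminf_k\|x_k\|\le\liminf_k r_k .$$

*Step 3.* We show that $\liminf_k r_k\le d$. Assume that $d<\infty$, and fix $j$ with $\rho_j>d$. For $r\in\{\rho_j,\rho_j+1\}$, (2.1) and (2.2) give $g(y_k(r))\to g^*$ and $\limsup_k f(y_k(r))\le f^*$. The sequence $\{y_k(r)\}$ is bounded and its weak cluster points lie in $S_0$, so $\liminf_k f(y_k(r))\ge f^*$. Thus
$$h(y_k(\rho_j))-h(y_k(\rho_j+1))\to0\qquad(h=f,g).$$

Suppose that $r_k>\rho_j$ for all large $k$. Then $j$ is selected only finitely often, so $n_j$ is eventually constant. Hence $j$ is accepted for all large $k$, which forces $r_k\le\rho_j$. This is a contradiction. Therefore $\liminf_k r_k\le\rho_j$, and density of the radii gives $\liminf_k r_k\le d$.

*Step 4.* If $S=\emptyset$, then $r_k\to\infty$. Steps 1 and 2 then apply to $\hat x_k$, so this sequence has no weak cluster point.

Let $S\ne\emptyset$. For large $k$ we have $r_k+1>d$, and therefore $g(\hat x_k)\le g^*+\varepsilon_k$ and $f(\hat x_k)\le f^*+\varepsilon_k$. So the weak cluster points of $\{\hat x_k\}$ lie in $S$. Every $\bar r$ in Step 1 is at least $d$, so we may take $z=x^*$ in (2.4). This gives $g(x_k)\to g^*$ and $\limsup_k f(x_k)\le f^*$.

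Finally, consider a subsequence with $\|x_k\|\to d$. Its weak cluster points are solutions of norm at most $d$, so they all equal $x^*$. Weak convergence together with convergence of the norms gives $\|x_k-x^*\|\to0$. Along this subsequence $f(x_k)\to f^*$. $\square$

**Remark 2.1.** Both requirements in (2.2) are one-sided. This matters because a prescribed accuracy for $|f(y)-v(r)|$ is in general out of reach of first-order methods [19].

## 3 Preliminary Results

In this section we fix $r>0$ and construct the points $y_k(r)$. Let $h$ be convex and Lipschitz on bounded sets. Let $\omega_{h,r}:[0,\infty)\to[0,\infty)$ be any concave nondecreasing function such that
$$\|h'(x)-h'(y)\|\le\omega_{h,r}(\|x-y\|)\qquad(x,y\in C_r).$$
A sufficiently large constant function always qualifies. Put
$$E_h(r,N)=\frac{5r}{\sqrt N}\,\omega_{h,r}\!\left(\frac r{N^{3/2}}\right),\qquad D_h(r)=1+r\|h'(0)\|.$$
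We omit $r$ from this notation when it is fixed. The modulus $\omega_h$ is used only in the analysis. Concavity gives $\omega_h(\lambda t)\le\lambda\omega_h(t)$ for $\lambda\ge1$, and hence

$$E_h(N)\le4E_h(2N),\qquad t\,\omega_h(t)\le\omega_h(\delta)\left(\delta+\frac{t^2}{\delta}\right)\quad(t\ge0,\ \delta>0). \tag{3.1}$$

Let $(\varphi,\psi)$ be a pair of such functions. We shall use the pairs $(g,0)$ and $(f,g)$. Our first tool is a version of Lan's accelerated prox-level step [12]; see also [8]. Its aggregated half-space also appears in Beck and Sabach [1].

**Test$(t,\beta,N)$.** Start with $u_0=w_0=0$. For $i=1,\dots,N$, put $\theta_i=2/(i+1)$ and $z_i=(1-\theta_i)w_{i-1}+\theta_iu_{i-1}$. Write $\ell_i^h(u)=h(z_i)+\langle h'(z_i),u-z_i\rangle$ and
$$Q_i=\{u\in C_r:\ \ell_i^\varphi(u)\le t,\ \ \ell_i^\psi(u)\le\beta,\ \ \langle u_{i-1},u-u_{i-1}\rangle\ge0\}.$$
If $Q_i=\emptyset$, the test *fails*. Otherwise let $u_i$ be the least-norm point of $Q_i$, and put $w_i=(1-\theta_i)w_{i-1}+\theta_iu_i$. If all $N$ steps are completed, the test *succeeds* and returns $w_N\in C_r$.

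**Lemma 3.1.** *The test succeeds if some $u\in C_r$ satisfies $\varphi(u)\le t$ and $\psi(u)\le\beta$. Whenever it succeeds,*
$$\varphi(w_N)\le t+E_\varphi(N),\qquad\psi(w_N)\le\beta+E_\psi(N).$$

*Proof.* Such a point $u$ satisfies both linearized constraints at every step, and it lies in $Q_1$. If $u\in Q_i$, the projection inequality gives $\langle u_i,u-u_i\rangle\ge0$, so $u\in Q_{i+1}$. This proves the first assertion.

Suppose that the test succeeds. The last constraint in $Q_i$ gives $\|u_i\|^2\ge\|u_{i-1}\|^2+\|u_i-u_{i-1}\|^2$. Hence $\sum_i\|u_i-u_{i-1}\|^2\le r^2$.

Let $(h,c)$ be $(\varphi,t)$ or $(\psi,\beta)$. By convexity,
$$h(w_i)\le\ell_i^h(w_i)+\langle h'(w_i)-h'(z_i),w_i-z_i\rangle,\qquad \ell_i^h(w_i)\le(1-\theta_i)h(w_{i-1})+\theta_ic .$$
Since $w_i-z_i=\theta_i(u_i-u_{i-1})$, (3.1) yields
$$h(w_i)-c\le(1-\theta_i)(h(w_{i-1})-c)+\omega_h(\delta)\left(\delta+\frac{\theta_i^2\|u_i-u_{i-1}\|^2}{\delta}\right).$$
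Multiply by $A_i=i(i+1)/2$ and sum over $i$. As $A_i(1-\theta_i)=A_{i-1}$, $A_0=0$ and $A_i\theta_i^2\le2$, we obtain
$$h(w_N)-c\le\omega_h(\delta)\left(N\delta+\frac{4r^2}{N^2\delta}\right).$$
Now take $\delta=rN^{-3/2}$. $\square$

Next we search for the level $t$, as in [18, 19]. We locate each increment of the level only up to a constant ratio, and average with the previous point. This is cheaper than a full bisection.

Let $\psi^*=\min_{C_r}\psi$ and $\varphi^*=\min\{\varphi(x):x\in C_r,\ \psi(x)=\psi^*\}$. Suppose that a number $\beta_k\ge\psi^*$ is supplied at each stage $k\geq 1$.

**Level search.** Put $q=16/15$, $p_0=0$, $\Delta_0=D_\varphi$ and $a_0=\varphi(0)-2\Delta_0$. At stage $k$, consider the levels $t_i=a_{k-1}+q^i\Delta_{k-1}$.

1. Run Test$(t_i,\beta_k,2^k)$ for $i=0,1,3,7,\dots$ until it succeeds.
2. If there was a failure, bisect between the last failed index and the successful one, always keeping a failed lower end and a successful upper end, until the two ends are adjacent.
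3. Let $i=i_k$ be the resulting successful index and $w$ the point returned by its test. Put
$$p_k=\tfrac18p_{k-1}+\tfrac78w,\qquad a_k=\tfrac18a_{k-1}+\tfrac78t_i,\qquad\Delta_k=\tfrac1{16}q^i\Delta_{k-1}.$$

Steps 1 and 2 are the usual doubling search [2]. They terminate because the test succeeds whenever $t_i\ge\varphi^*$.

**Lemma 3.2.** *Let $L$ bound $\|\varphi'\|$ on $C_r$, and put $B=16\ln(2+Lr)$. For all $k\ge1$,*
$$a_k+\Delta_k\le\varphi^*,\qquad\varphi(p_k)-a_k\le2E_\varphi(2^k)+2D_\varphi8^{-k},\qquad\sum_{s=1}^ki_s\le43k+B .$$
*Stage $k$ uses at most $2+2\log_2(1+i_k)$ tests.*

*Proof.* The subgradient inequality at $0$ gives $a_0+\Delta_0\le\varphi^*$. With $i=i_k$,
$$a_k+\Delta_k=a_{k-1}+\left(\tfrac78+\tfrac1{16}\right)q^i\Delta_{k-1}=a_{k-1}+q^{i-1}\Delta_{k-1}.$$
If $i\ge1$, this is the level $t_{i-1}$ of a failed test, so it is below $\varphi^*$. If $i=0$, it is below $a_{k-1}+\Delta_{k-1}$. The first inequality follows by induction.

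Convexity and Lemma 3.1 give
$$\varphi(p_k)-a_k\le\tfrac18(\varphi(p_{k-1})-a_{k-1})+\tfrac78E_\varphi(2^k).$$
Since $\varphi(p_0)-a_0=2D_\varphi$ and $E_\varphi(2^{k-1})\le4E_\varphi(2^k)$, the second inequality also follows by induction.

The numbers $a_k$ increase, so
$$16^{-k}q^{i_1+\dots+i_k}\Delta_0=\Delta_k\le\varphi^*-a_0\le Lr+2\Delta_0\le(2+Lr)\Delta_0 .$$
Taking logarithms gives the third inequality, because $\log_q16<43$ and $1/\ln q<16$.

If $i_k=0$, the stage uses one test. Otherwise step 1 stops at $i=2^m-1$ for some $m\ge1$. The stage then uses $(m+1)+(m-1)=2m$ tests, and $i_k\ge2^{m-1}$. $\square$

**Ball method.** Run two level searches side by side. The first uses the pair $(g,0)$ with $\beta_k=0$, and we denote its output by $\tilde p_k,\tilde a_k$. The second uses the pair $(f,g)$ with $\beta_k=g(\tilde p_k)$, and its output is $p_k,a_k$. Define
$$y_k(r)=p_k,\qquad c_k(r)=\max\{f(p_k)-a_k,\ g(p_k)-\tilde a_k\}.$$

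**Lemma 3.3.** *For every $k\geq 1$,*

$$\begin{aligned}f(y_k(r))-v(r)&\le2E_f(r,2^k)+2D_f(r)8^{-k},\\ g(y_k(r))-\alpha(r)&\le6E_g(r,2^k)+(2k+1)D_g(r)8^{-k}.\end{aligned} \tag{3.2}$$

*Both left-hand sides are at most the computable number $c_k(r)$, and $c_k(r)=O(2^{-k/2})$ for fixed $r$.*

*Let $L$ bound $\|f'\|$ and $\|g'\|$ on $C_r$, and put $B=16\ln(2+Lr)$. The number $T_k$ of oracle calls up to the end of stage $k$ satisfies*

$$\frac{T_k}{2^k}\le12+8\log_2(1+43k+B),\qquad\frac1k\sum_{s=1}^k\frac{T_s}{2^s}\le12+8\log_2\left(44+\frac Bk\right). \tag{3.3}$$

*Proof.* Lemma 3.2 gives $a_k\le v(r)$, $\tilde a_k\le\alpha(r)$ and the first line of (3.2). It also gives
$$g(\tilde p_k)-\tilde a_k\le2E_g(2^k)+2D_g8^{-k}. \tag{3.4}$$
Put $e_k=g(p_k)-\alpha(r)$, so that $e_0\le D_g$. By Lemma 3.1, convexity and (3.4),
$$e_k\le\tfrac18e_{k-1}+\tfrac78\left(3E_g(2^k)+2D_g8^{-k}\right).$$
The second line of (3.2) follows by induction from (3.1), since $(24+21)/8\le6$.

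The lower bounds $a_k\le v(r)$ and $\tilde a_k\le\alpha(r)$ show that $c_k(r)$ dominates both errors. Next, $g(p_k)-\tilde a_k\le e_k+g(\tilde p_k)-\tilde a_k$. Taking constant moduli in Lemma 3.2, (3.2) and (3.4) therefore gives $c_k(r)=O(2^{-k/2})$.

Let $\mu_s$ be the total number of tests in the two searches at stage $s$. Allowing for the calls at $0$, $\tilde p_s$ and $p_s$, we have $T_k\le\sum_{s\le k}(\mu_s+2)2^s$. Consequently
$$\frac{T_k}{2^k}\le2\max_{s\le k}(\mu_s+2),\qquad\sum_{s\le k}\frac{T_s}{2^s}\le2\sum_{s\le k}(\mu_s+2).$$
Lemma 3.2 and the concavity of the logarithm now give (3.3). $\square$

## 4 Algorithm for (SBP) with general convex objective functions

We now combine the ball method with the selection rule. The letters RS stand for radius selection.

**Algorithm for (SBP): (SBP-RS)**

1. Choose nondecreasing integers $1\le m_k\le k$ that tend to infinity, as slowly as desired. Set $n_j=j$ for all $j$, and $k=1$.
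2. For each $r\in\{\rho_j,\rho_j+1:j\le m_k\}$, advance the ball method on $C_r$ to the end of stage $k$. This gives $y_k(r)$ and $c_k(r)$.
3. Let $j_k$ be the largest $j\le m_k$ such that $c_k(\rho_i)\le1/j$ and $c_k(\rho_i+1)\le1/j$ for all $i\le j$. If there is none, put $j_k=1$.
4. Apply the selection rule to obtain $r_k$, $x_k$ and $\hat x_k$. Increase $k$ by one and return to step 2.

**Remark 4.1.** The algorithm uses no Lipschitz constant, smoothness parameter or bound on a solution. Its only subproblem is to project the origin onto the intersection of $C$ with three half-spaces, or to detect that this set misses the current ball.

**Theorem 4.1.** *Under the standing assumptions, the sequences generated by (SBP-RS) have the following properties.*

1. *(i) Every weak cluster point of $\{x_k\}$ or $\{\hat x_k\}$ solves (1.1), and $\liminf_k\|x_k\|=d$. In particular, $\|x_k\|\to\infty$ if and only if (1.1) has no solution.*

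2. *(ii) If $S\ne\emptyset$, a subsequence of $\{x_k\}$ converges in norm to $x^*$, and $\{\hat x_k\}$ has a bounded subsequence. Moreover $g(x_k)\to g^*$ and $\limsup_kf(x_k)=f^*$.*

3. *(iii) If $H=\mathbb R^n$ and $S$ is nonempty and bounded, then $\{x_k\}$ is bounded and $\operatorname{dist}(x_k,S)\to0$.*

4. *(iv) Suppose that $S\neq\emptyset$ and that for each $r>0$ there are $\kappa,\gamma>0$ such that*
$$\operatorname{dist}(x,S_0)\le\kappa\,(g(x)-g^*)^\gamma\qquad(x\in C_r). \tag{4.1}$$
*Then $r_k\to d$, and the whole sequence $\{x_k\}$ converges in norm to $x^*$. This applies to every solvable problem in $\mathbb R^n$ with semialgebraic $g$ and $C$.*

5. *(v) Let $S\ne\emptyset$, and put $N=2^k$ and $R_k=r_k+1$. Then $R_k\le m_k+1$, $\liminf_kR_k=d+1$, and for all sufficiently large $k$,*
$$\begin{aligned}f(\hat x_k)-f^*&\le2E_f(R_k,N)+2D_f(R_k)N^{-3},\\ g(\hat x_k)-g^*&\le6E_g(R_k,N)+(2k+1)D_g(R_k)N^{-3}.\end{aligned}$$
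*In particular, suppose that $\|h'(x)-h'(y)\|\le M_h\|x-y\|^{\nu_h}$ on $C$ for $h=f,g$, where $\nu_f,\nu_g\in[0,1]$. Then $k$ iterations use $O(m_kN\log\log N)$ oracle calls, and*
$$h(\hat x_k)-h^*\le O\!\left(m_k^{1+\nu_h}N^{-(1+3\nu_h)/2}\right)\qquad(h=f,g).$$

*Proof.* By Lemma 3.3, each fixed $j$ satisfies the condition of step 3 for all large $k$. Hence $j_k\to\infty$. Let $\varepsilon_k$ be the largest of the numbers $c_k(\rho_i)$ and $c_k(\rho_i+1)$ with $i\le j_k$. Then $\varepsilon_k\le1/j_k$ for large $k$, so (2.2) holds. Theorem 2.1 gives (i) and (ii).

(iii) We use [6, Lemma 2.1], restated as [7, Lemma 3.3]. It says that if $H=\mathbb R^n$ and $S$ is nonempty and bounded, then $\{x\in C:g(x)\le M_1,\ f(x)\le M_2\}$ is bounded for all real $M_1,M_2$. By (ii), the iterates lie in such a set. All their cluster points are in $S$, so $\operatorname{dist}(x_k,S)\to0$.

(iv) Fix $j$ with $\rho_j>d$, and put $R=\rho_j+1$. By Lemma 3.3 and (2.1),
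$$h(y_k(r))\le h^*+O(2^{-k/2})\qquad(h=f,g,\quad r=\rho_j,R).$$
Let $z_k$ be the projection of $y_k(R)$ onto $S_0$. By (4.1), $\|y_k(R)-z_k\|=O(2^{-\gamma k/2})$. Both sequences are bounded and $f(z_k)\ge f^*$, so
$$f(y_k(R))\ge f^*-O(2^{-\gamma k/2}).$$
Also $g(y_k(R))\ge g^*$. Thus, for $h=f,g$, the difference $h(y_k(\rho_j))-h(y_k(R))$ is bounded above by a geometrically decreasing sequence.

On the other hand, at iteration $k$ the tolerance $1/n_j$ is at least $1/(j+k)$. Hence $j$ is accepted for all large $k$, and $\limsup_kr_k\le\rho_j$. Density of the radii and Theorem 2.1 give $r_k\to d$ and $\|x_k\|\to d$, and therefore $x_k\to x^*$.

Now let $g$ and $C$ be semialgebraic. Then $\operatorname{dist}(\cdot,S_0)$ and $g-g^*$ are continuous semialgebraic functions with the same zeros on the compact semialgebraic set $C_r$. For such functions, the Łojasiewicz inequality [3, Corollary 2.6.7] bounds a power of the first by a multiple of the second. This is (4.1).

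(v) The statements about $R_k$ follow from $\rho_j\le j$ and Theorem 2.1. In particular $R_k>d$ for all large $k$, so (2.1) and (3.2) give the two inequalities.

In the Hölder case take $\omega_{h,r}(t)=M_ht^{\nu_h}$. Then
$$E_h(r,N)=5M_hr^{1+\nu_h}N^{-(1+3\nu_h)/2}. \tag{4.2}$$
The remaining terms are $O(km_kN^{-3})$, which is of smaller order than the asserted bound. At most $2m_k$ balls have been used, each of radius at most $k+1$. Hence $B=O(\log k)$ uniformly over these balls, and (3.3) gives the number of calls. $\square$

When $C$ is bounded, as it is in the standing assumptions of [7], one ball suffices and the estimates hold from the first stage.

**Theorem 4.2.** *Suppose that $C=C_r$, and let $y_k=y_k(r)$ be generated by the ball method. Every weak cluster point of $\{y_k\}$ solves (1.1). For every $k\ge1$, with $N=2^k$,*
$$f(y_k)-f^*\le2E_f(N)+2D_fN^{-3},\qquad g(y_k)-g^*\le6E_g(N)+(2k+1)D_gN^{-3}.$$
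*The point $y_k$ is obtained with $T_k=O(N\log\log N)$ oracle calls in total. If $K\ge B$, then $T_k\le560\cdot2^k$ for at least nine tenths of the stages $k\le K$.*

*Proof.* Here $\alpha(r)=g^*$ and $v(r)=f^*$. The estimates and the first count come from Lemma 3.3. Weak lower semicontinuity gives the assertion on cluster points. For $K\ge B$, (3.3) bounds the average of $T_k/2^k$ over $k\le K$ by $12+8\log_245<56$. So at most one tenth of these ratios exceed $560$. $\square$

**Remark 4.2.** In the setting of [7], $\nabla g$ is uniformly continuous on $C$, so $\omega_g$ can be chosen with $\omega_g(t)\to0$ as $t\to0$. Theorem 4.2 then gives the bounds $O(N^{-1/2})$ for $f$ and $o(N^{-1/2})$ for $g$.

For Hölder continuous gradients, (4.2) is the optimal dimension-independent order for minimizing $h$ alone with $N$ oracle calls [10, 15]. Each level thus attains its own single-level order, with an overhead in oracle calls that is bounded on average over the stages. We do not claim that the worst-case factor $\log\log N$ is optimal.

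## 5 Worst-case Examples

Theorem 4.1 has two qualifications. The rates in (v) start at an index that depends on the problem, and the convergence in (ii) is along a subsequence. We show that both are unavoidable for deterministic first-order methods.

Let $\mathcal P$ be the class of solvable problems (1.1) in $\mathbb R^3$ with
$$C=[0,\infty)\times[-1,0]\times[0,1],\qquad f(\xi_1,\xi_2,\xi_3)=\xi_2,$$
and with $g$ convex and $\nabla g$ Lipschitz with constant $1$.

A *deterministic method* knows $f$ and $C$. At step $k$ it chooses a query $z_k\in\mathbb R^3$, receives $g(z_k)$ and $\nabla g(z_k)$, and outputs a point $x_k$. Each choice may be an arbitrary function of the answers received so far. Methods with several queries per iteration are covered by repeating outputs.

**Theorem 5.1.** *Consider any deterministic method.*

1. *(i) Suppose that $f(x_k)-f^*\le\Phi(k,D)$ for all $k$, all $D>0$ and all problems in $\mathcal P$ with $d\le D$, where $\Phi(k,D)\to0$ as $k\to\infty$ for each $D$. Then on some problem in $\mathcal P$ we have $\operatorname{dist}(x_k,S)\ge1/2$ for all large $k$.*

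2. *(ii) On some problem in $\mathcal P$ we have $\operatorname{dist}(x_k,S)\ge|f(x_k)-f^*|\ge1/2$ for infinitely many $k$.*

*Proof.* We use a resisting oracle [15], smoothed by infimal convolution as in [10].

For a proper lower semicontinuous convex function $G$, consider its Moreau envelope
$$e_G(z)=\min_\xi\left\{G(\xi)+\tfrac12\|\xi-z\|^2\right\}.$$
It is convex and has the $1$-Lipschitz gradient $z-\operatorname{prox}_G(z)$, where $\operatorname{prox}_G(z)$ is the minimizer. If $G\ge0$, then $e_G\geq 0$, and $e_G$ and $G$ have the same zeros.

Let $1\le\lambda_1\le\lambda_2\le\cdots$, where $\lambda_k$ may depend on the first $k-1$ steps. We construct convex functions $G_0\le G_1\le\cdots$ and nested nondegenerate closed intervals $I_k$. Start with the indicator function $G_0$ of $C$ and with $I_0=[0,1]$. The $k$th query is answered according to $e_{G_k}$. Writing $\pi_i=\operatorname{prox}_{G_i}(z_i)$, we maintain, for $k\ge1$,

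$$\{G_k=0\}=\{\xi\in C:\xi_2\ge-\xi_1/\lambda_k,\ \xi_3\in I_k\},\qquad G_k(\pi_i)=G_i(\pi_i)>0\quad(i\le k). \tag{5.1}$$

Given $z_k$, choose $\delta\in(0,1)$ smaller than every $G_i(\pi_i)$ with $i<k$. Put
$$\bar G(\xi)=\max\{G_{k-1}(\xi),\ \delta(-\xi_2-\xi_1/\lambda_k)\},\qquad\bar\xi=\operatorname{prox}_{\bar G}(z_k).$$
Pick $c\ne\bar\xi_3$ in the interior of $I_{k-1}$. Define $\ell(\xi)=\pm(\xi_3-c)$, with the sign chosen so that $\ell(\bar\xi)>0$. Choose $0<\eta<\min\{\delta,\ell(\bar\xi)^2/2\}$ and put $G_k=\max\{\bar G,\eta\ell\}$. Let $I_k$ be the part of $I_{k-1}$ on which $\ell\le0$.

The zero set of $G_k$ is then as in (5.1). Both new affine pieces are at most $\delta$ on $C$, so the values at the earlier points $\pi_i$ do not change. Since $0\le G_k-\bar G\le\eta$ on $C$, strong convexity of the proximal objective gives
$$\|\pi_k-\bar\xi\|^2\le2\eta<\ell(\bar\xi)^2.$$
Hence $\ell(\pi_k)>0$ and $G_k(\pi_k)>0$. This establishes (5.1).

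Put $G_\infty=\sup_kG_k$ and $I_\infty=\bigcap_kI_k\neq\emptyset$. For $i\le k\le\infty$ we have $G_k\ge G_i$, with equality at $\pi_i$. Therefore $e_{G_k}$ and $e_{G_i}$ have the same value and gradient at $z_i$. So $e_{G_k}$ is consistent with the first $k$ answers, and $e_{G_\infty}$ is consistent with all of them.

By (5.1), all these functions define problems in $\mathcal P$, with the following optimal values.

- For $g=e_{G_k}$ with $k<\infty$, we have $f^*=-1$. The points $(\lambda_k,-1,t)$ with $t\in I_k$ are solutions, so $d\le\lambda_k+2$.
- For $g=e_{G_\infty}$ with $\{\lambda_k\}$ bounded, we again have $f^*=-1$.
- For $g=e_{G_\infty}$ with $\lambda_k\to\infty$, we have $S=S_0=[0,\infty)\times\{0\}\times I_\infty$ and $f^*=0$.

(i) Let $\lambda_k\to\infty$ so slowly that $\Phi(k,\lambda_k+2)\le1/2$ for all large $k$. The method produces the same $x_k$ for $e_{G_\infty}$ as for $e_{G_k}$. Its guarantee for $e_{G_k}$ gives $f(x_k)\le-1/2$ for large $k$. For $e_{G_\infty}$ we have $f^*=0$. Since $f$ is $1$-Lipschitz, $\operatorname{dist}(x_k,S)\ge1/2$.

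(ii) Put $\lambda_1=1$. Set $\lambda_{k+1}=\lambda_k+1$ if $f(x_k)\le-1/2$, and $\lambda_{k+1}=\lambda_k$ otherwise. Take $g=e_{G_\infty}$. If there are infinitely many increases, then $f^*=0$ while $f(x_k)\le-1/2$ infinitely often. If there are finitely many, then $f^*=-1$ while $f(x_k)>-1/2$ for all large $k$. $\square$

**Remark 5.1.** By (i), a method with an a priori upper-level rate depending only on $d$ cannot have a solution as a cluster point on every problem in $\mathcal P$. By (ii), a method whose cluster points are always solutions must have unbounded iterates on some solvable problem. Nor can the convergent subsequence in Theorem 4.1(ii) always be recognized while the algorithm runs, since repeating its latest term would contradict (ii).
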